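\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\def\V{\mathbf V}\def\X{\mathbf X}\def\W{\mathbf W}\def\Z{\mathbf Z}
\def\C{\mathbf C}\def\D{\mathbf D}\def\F{\mathbf F}\def\K{\mathbf K}
\def\B{\mathbf B}\def\T{\mathbf T}\def\N{\mathbf N}\def\M{\mathbf M}
\def\Sb{\mathbf S}\def\x{\mathbf x}\def\G{\mathcal G}\def\I{\mathcal I}
\def\E{\mathcal E}\def\An{\mathtt{An}}\def\Pa{\mathtt{Pa}}
\def\hull{\mathsf{hull}}\def\nx{\mathsf{next}}

\title{Complete Graphical Criteria for Transportability\\ in Structural Causal Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An agent that knows a causal diagram can use experiments from other environments to bound the rewards of its actions. Park and Lee gave a sufficient condition for such bounds, and a regret guarantee that charges $8\ln T/\Delta$ for every suboptimal action the bounds fail to exclude. We strengthen both results and prove converses. First, a polynomial-time graphical test is necessary and sufficient for a target effect to have nontrivial bounds for all positive source distributions, and it yields these bounds in closed form. Second, we give an algorithm that runs additional experiments while playing an optimal action. Its regret bound is term by term at most the earlier one at every horizon, and the terms of all but the \emph{exposed} intervention sets stop growing. Exposure is a graphical property, and whenever it occurs there is an instance with regret $\Omega(\ln T/\Delta)$. This classifies all selection diagrams and collections of source experiments as having zero, bounded or logarithmic regret. It also shows that restricting an agent to minimal interventions can turn bounded regret into logarithmic regret.
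\end{abstract}

\section{Introduction}

In a multi-armed bandit with unrelated arms, every suboptimal arm must typically be tried on the order of $\ln T$ times in $T$ rounds \cite{LR85}. In a \emph{structural causal bandit} \cite{LB18,LB19} the arms are interventions on one system, and its causal diagram confines the search for the best arm to the possibly-optimal minimal intervention sets (POMISs).

Data from related environments can shorten the search further \cite{ZB17,BMC23}. Park and Lee \cite{PL25} allow arbitrary collections of source experiments. Their Theorem~2 bounds the reward of an arm when each of its c-factors is shared with some source experiment. Their algorithm \textsc{trUCB} clips the UCB index with the resulting upper bounds $u_\x$ and satisfies \cite[App.~F]{PL25}
\begin{equation}\label{eq:old}
R_T\le 8\sum_{\x\in\I:\ \Delta_\x>0,\ u_\x\ge\mu^\star}\frac{\ln T}{\Delta_\x}+\Big(1+\frac{\pi^2}{3}\Big)\sum_{\x\in\I}\Delta_\x .
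\end{equation}
Here $\I$ is the set of POMIS arms that survive pruning, $\mu^\star$ is the optimal mean, and $\Delta_\x$ is the gap of $\x$. Neither result has a converse. They do not say which rewards can be bounded at all, or when the logarithm is needed.

\paragraph{Example. (Reminder letters)} A letter $A$ affects attendance $B$ at a consultation, which affects treatment $X$ and thereby recovery $Y$:
\begin{equation}\label{eq:ex}
A\to B\to X\to Y,\qquad A\leftrightarrow B,\qquad X\leftrightarrow Y .
\end{equation}
Attendance cannot be imposed. Another hospital, which may differ at $A$ and $B$, supplies observational records and a trial on $X$. Suppose that a fixed treatment $do(x)$ is optimal. The agent must still rule out $do(a)$, whose reward depends on the local effect of letters on attendance. Neither the source nor the arm $do(x)$ identifies this effect. The arm $do(x,a)$ does, and it earns exactly the reward of $do(x)$. It is nevertheless discarded by POMIS pruning, because it is not minimal.

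\paragraph{Contributions.} (1) We replace the hypothesis of \cite[Thm.~2]{PL25} by a strictly weaker one that is also necessary, with closed-form bounds (Theorem~\ref{thm:bounds}). (2) We give an algorithm whose guarantee implies \eqref{eq:old} for every $T$, with $\ln T$ replaced by $\ln\min\{T,\tau_\x\}$ for explicit $\tau_\x$ (Theorem~\ref{thm:regret}). (3) We give a graphical condition that makes $\tau_\x$ finite and prove that it is complete (Theorem~\ref{thm:complete}). The resulting classification (Corollary~\ref{cor:tri}) can be decided without enumerating the POMISs (Proposition~\ref{prop:decide}). Related work and proofs are in the appendices.

\section{Preliminaries}

Bold capitals are sets of variables and bold lowercase letters are their values. The diagram $\G$ on $\V$ has directed and bidirected edges and no directed cycle. Each domain $\Omega_V$ is finite with at least two values, and the reward $Y$ has $\Omega_Y\subset[0,1]$. A vertex counts as its own ancestor. We write $\Pa^+(\C)=\C\cup\Pa(\C)$ and $\partial\C=\Pa(\C)\setminus\C$. A nonempty set is \emph{connected} if the bidirected edges within it connect it. The \emph{c-components} of $\K$ are its maximal connected subsets.

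\paragraph{Environments.} An \emph{instance} consists of structural causal models for a target $\pi^*$ and sources $\pi^1,\dots,\pi^n$. Each variable is a function $f_V$ of its parents and of mutually independent exogenous variables. Two variables may read the same exogenous variable only if a bidirected edge joins them. Source $\pi^i$ may differ from the target, in $f_V$ or in the law of its exogenous inputs, only for $V\in\Delta^i$.

There are $m$ source \emph{experiments} $(i,\Z)$, where $\Z=\emptyset$ means observation. For each, the agent knows the tables $P^i_{\mathbf z}(\V)$ for all $\mathbf z$. We assume that these tables are positive on $\V\setminus\Z$. An instance is \emph{positive} if the observational law of every environment has full support.

\paragraph{C-factors.} The c-factor $Q[\C](\mathbf v)=P_{\mathbf v\setminus\mathbf c}(\mathbf c)$ is the probability that every $f_V$, $V\in\C$, returns the value in $\mathbf v$ when given the parent values in $\mathbf v$. It depends only on $\Pa^+(\C)$, sums to one over $\mathbf c$, and satisfies
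\begin{equation}\label{eq:mono}
Q[\C]\ge Q[\K]\ \text{ if }\C\subseteq\K,\qquad Q^*[\C]=Q^i[\C]\ \text{ if }\C\cap\Delta^i=\emptyset .
\end{equation}
We use three facts of Tian and Pearl \cite{TP02}. The factor $Q[\K]$ is the product of the factors of the c-components of $\K$. If $Q[\K]>0$, each of those factors is a product of ratios of marginals of $Q[\K]$. The factor of a set that is ancestral in $\G[\K]$ is a marginal of $Q[\K]$. Values outside $\K$ are held fixed throughout.

A \emph{hedge} for a connected set $\C$ is a connected $\F\supsetneq\C$ with $\F=\An(\C)_{\G[\F]}$ \cite{SP06}. Given $\K\supseteq\C$, alternately shrink $\K$ to $\An(\C)_{\G[\K]}$ and to its c-component containing $\C$. The limit $\hull(\C,\K)$ equals $\C$ if $\K$ contains no hedge for $\C$, and is the largest such hedge otherwise \cite{AEK22}. By the facts above, its factor is obtained from a positive $Q[\K]$ by sums, products and ratios.

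An experiment $(i,\Z)$ \emph{covers} a connected set $\C$ if $\C\cap(\Delta^i\cup\Z)=\emptyset$. It \emph{transports} $\C$ if, in addition, $\V\setminus\Z$ contains no hedge for $\C$. We call $\C$ \emph{covered} or \emph{transportable} if some experiment covers or transports it.

\section{Structural Causal Bandits and Their Territories}

Let $\N\subseteq\V\setminus\{Y\}$ be the non-manipulable variables and $\M=\V\setminus(\N\cup\{Y\})$. An \emph{arm} $a$ is an assignment to a subset of $\M$. Pulling it returns a draw of $\V$ from $P^*_a$, with mean reward $\mu_a$. We set $\mu^\star=\max_a\mu_a$, $\Delta_a=\mu^\star-\mu_a$ and $R_T=\mathbb E\sum_{t\le T}\Delta_{a_t}$. A policy may use the source tables. It is \emph{consistent} if $R_T=o(T^\alpha)$ for all $\alpha>0$ on every positive instance.

\begin{definition}[Territory]
For $\W\subseteq\M$ let $\D(\W)=\An(Y)_{\G\setminus\W}$. The \emph{territory} $\T(\W)$ is the smallest set that contains $Y$ and is closed under taking children in $\D(\W)$, bidirected neighbours in $\D(\W)$, and non-manipulable parents. A \emph{POMIS} is the border $\partial\T$ of a territory.
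\end{definition}

This restates the characterization of Lee and Bareinboim \cite{LB18,LB19} without latent projection. The next lemma shows that borders suffice, and Lemma~\ref{lem:test} shows that each border can be strictly best.

\begin{lemma}\label{lem:terr}
Let $\T=\T(\W)$ and $\X=\partial\T$. Then (i) $\X\subseteq\M$ and $\D(\X)=\T(\X)=\T$; (ii) $\T(\W')\subseteq\T$ whenever $\W\subseteq\W'\subseteq\M$; (iii) $\mu_a\le\max_{\x\in\Omega_\X}\mu_\x$ for all $a\in\Omega_\W$.
\end{lemma}

For an assignment $\x$ to a POMIS $\X$, let $\E(\x)$ be the set of arms that extend $\x$ and intervene on no vertex of $\T(\X)$. They all induce the same law on $\T(\X)$, and so have the same reward distribution. An arm on $\W$ in $\E(\x)$ has $\D(\W)=\T(\X)$, so distinct POMIS arms have disjoint classes.

\section{Bounding Rewards from Source Environments}\label{sec:bounds}

Consider $X\to A\to B\to Y$ with $A\leftrightarrow Y$, and one observational source with $\Delta^1=\{A\}$. The c-component $\{A,Y\}$ is not covered, so \cite[Thm.~2]{PL25} does not apply to $do(x)$. However, whatever the target does at $A$, the value $b$ occurs with probability at least $\min_aP^1(b\mid a)$. Fixing $B$ cuts $A$ off from $Y$, and we obtain
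\[
P^*_x(y)\ge\sum_b\Big(\min_aP^1(b\mid a)\Big)P^1_b(y).
\]
For binary variables with $P^1(B=a\mid a)=0.6$ and $P^1_b(Y=1)=0.2+0.1b$, this gives $\mu_x\in[0.2,0.4]$. The step can be repeated.

\begin{definition}[Peeling]
Start from $\D=\An(Y)_{\G\setminus\X}$, and let $\B$ be the union of the covered c-components of $\D$. Peeling \emph{fails} if $\B=\emptyset$ and \emph{succeeds} if $Y\in\B$. Otherwise it continues from $\D'=\An(Y)_{\G[\D\setminus\B]}$.
\end{definition}

For a covered $\C$, let $L[\C]$ be the maximum of $Q^i[\hull(\C,\V\setminus\Z)]$ over the experiments covering $\C$ and over all values outside $\Pa^+(\C)$. By \eqref{eq:mono}, $0<L[\C]\le Q^*[\C]$. At each step put $L_\D=\min_{\mathbf d\setminus\mathbf b}\prod_\C L[\C]$, with the product over the c-components of $\B$, and define
\begin{equation}\label{eq:rec}
\lambda_\D=\begin{cases}0&\text{if }\B=\emptyset,\\ \sum_{\mathbf b\setminus y}L_\D&\text{if }Y\in\B,\\ \sum_{\mathbf b}L_\D\,\lambda_{\D'}&\text{otherwise.}\end{cases}
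\end{equation}
This is a function of $y$ and the values of $\partial\D$. For the initial set we write it as $\lambda_\x(y)$.

\begin{theorem}[Complete causal bounds]\label{thm:bounds}
Let $\X\subseteq\V\setminus\{Y\}$.
\begin{enumerate}
\item[(i)] We have $\lambda_\x(y)\le P^*_\x(y)\le1-\sum_{y'\ne y}\lambda_\x(y')$, and
\[
\textstyle\sum_yy\,\lambda_\x(y)\le\mu_\x\le1-\sum_y(1-y)\lambda_\x(y).
\]
If all c-components of $\An(Y)_{\G\setminus\X}$ are transportable, then $\lambda_\x(y)=P^*_\x(y)$.
\item[(ii)] If peeling succeeds, then for all finite domains and all positive source tables the interval for $P^*_\x(y)$ lies inside $(0,1)$.
\item[(iii)] If peeling fails, then for binary variables and uniform source tables every number in $[0,1]$ is the value of $P^*_\x(Y=1)$ in some instance.
\end{enumerate}
\end{theorem}

Peeling has at most $|\V|$ steps, so the test takes polynomial time. The hypothesis of \cite[Thm.~2]{PL25} is the special case $\B=\D$ at the first step. In that case \eqref{eq:rec} is their sum--product lower bound with the best available factor for each component, and their upper bound can be intersected with ours.

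\section{Transporting from Optimal Actions}

\subsection{Upper Confidence Bounds with Free Experiments}

Let $\x$ be an assignment to a POMIS $\X$, and let $\C$ be connected with $\Pa^+(\C)\cap\X=\emptyset$. Put $\K=\C\cup\T(\X)\cup\N$. Every assignment to $\V\setminus\K$ that extends $\x$ belongs to $\E(\x)$. These arms reveal $Q^*[\K]$ at $\X=\x$, and hence $Q^*[\hull(\C,\K)]$ at $\X=\x$. The latter is a lower bound on $Q^*[\C]$, which does not depend on $\X$.

We therefore regard all such $\C$ as covered, and include this bound, with $\X$ held at $\x$, in the maximum defining $L[\C]$. Running \eqref{eq:rec} for a POMIS arm $\x'$ now gives a function $\lambda_{\x'|\x}$ and the bound
\[
\mu_{\x'}\le u_{\x'|\x}:=1-\textstyle\sum_y(1-y)\lambda_{\x'|\x}(y).
\]

To estimate this bound, let $\nu_\x$ be the joint law of a uniformly random arm of $\E(\x)$ and its outcome. Its \emph{cells} are the pairs $(a,\mathbf v)$ with $\mathbf v$ extending $a$. All classes together have at most $\Lambda=2^{|\V|}|\Omega_\V|$ cells. When $\nu_\x$ is positive on its cells, $u_{\x'|\x}=1-\Phi_{\x'|\x}(\nu_\x)$ for an expression $\Phi_{\x'|\x}$ that has nonnegative constants and no subtraction.

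Assign degree $0$ to constants and degree $1$ to entries of $\nu_\x$. A sum, minimum or maximum gets the largest degree of its arguments, and a product or ratio gets the sum of their degrees. Let $\kappa\ge1$ bound the degrees of all $\Phi_{\x'|\x}$. One may take $\kappa=|\V|(2|\V|)^{|\V|}$: a hull takes at most $|\V|$ c-component extractions, each multiplies the degree by at most $2|\V|$, and \eqref{eq:rec} multiplies at most $|\V|$ factors.

\paragraph{Algorithm (\textsc{freeUCB}).} The input is a set $\I$ of POMIS arms containing an optimal arm, and any valid bounds $u_\x\ge\mu_\x$. Both may be taken from \textsc{trUCB} and refined by Theorem~\ref{thm:bounds}. In round $t$, let $n_\x$ be the number of earlier selections of $\x$, with empirical mean reward $\hat\mu_\x$ and empirical law $\hat\nu_\x$.
\begin{enumerate}
\item For each $\x\in\I$ compute the following, with value $\infty$ if a denominator vanishes:
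\[
U_\x=\hat\mu_\x+\sqrt{\frac{2\ln t}{n_\x}},\qquad w_\x=\sqrt{\frac{\ln(2\Lambda t^4)}{2n_\x}},\qquad \varepsilon_\x=\frac{w_\x}{\min_{\rm cells}\hat\nu_\x}.
\]
\item Set $\hat u_{\x'|\x}=1-(1-\varepsilon_\x)^\kappa\,\Phi_{\x'|\x}(\hat\nu_\x)$ if $\varepsilon_\x<1$, and $\hat u_{\x'|\x}=\infty$ otherwise.
\item Select $\x'\in\I$ maximizing $\min\{U_{\x'},\,u_{\x'},\,\min_{\x\in\I}\hat u_{\x'|\x}\}$, and pull a uniformly random arm of $\E(\x')$.
\end{enumerate}

Let $\I^\star$ be the optimal arms in $\I$, and let $\delta$ be the least positive gap in $\I$. Let $p$ be the least cell probability of the laws $\nu_\x$, $\x\in\I^\star$. If $p>0$ and $\rho_{\x'}:=\mu^\star-\max_{\x\in\I^\star}u_{\x'|\x}>0$, put
\[
\tau_{\x'}=\left(\frac{60\,\kappa^2|\I|\ln(2\Lambda)}{(p\,\rho_{\x'}\delta)^2}\right)^2 .
\]
Otherwise put $\tau_{\x'}=\infty$. The algorithm does not need these quantities.

\begin{theorem}[Regret bound]\label{thm:regret}
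For every $T\ge1$, \textsc{freeUCB} satisfies
\[
R_T\le8\sum_{\x\in\I:\ \Delta_\x>0,\ u_\x\ge\mu^\star}\frac{\ln\min\{T,\tau_\x\}}{\Delta_\x}+3\sum_{\x\in\I}\Delta_\x .
\]
\end{theorem}

Each term is at most the corresponding term of \eqref{eq:old}. Although $\kappa$, $\Lambda$ and $1/p$ can be exponentially large, they enter only through their logarithms.

\subsection{When Logarithmic Regret Is Necessary}

\begin{definition}[Exposure]
A connected set $\C$ is \emph{free at} a POMIS $\X$ if $\Pa^+(\C)\cap\X=\emptyset$ and $\C\cup\T(\X)\cup\N$ contains no hedge for $\C$. A POMIS $\X'$ is \emph{exposed at} $\X$ if some c-component of $\T(\X')$ is neither transportable nor free at $\X$.
\end{definition}

\begin{theorem}[Completeness]\label{thm:complete}
Let $\X$ and $\X'$ be POMISs, possibly equal.
\begin{enumerate}
\item[(i)] If $\X'$ is not exposed at $\X$, then $u_{\x'|\x}=\mu_{\x'}$ for all $\x,\x'$ on every positive instance. Hence, on such an instance, a suboptimal $\x'\in\I$ whose POMIS is exposed at no optimal POMIS has $\rho_{\x'}=\Delta_{\x'}$ and $\tau_{\x'}<\infty$.
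\item[(ii)] If $\X'$ is exposed at $\X$, there are finite domains with binary $Y$, assignments $\x,\x'$, and $c>0$ with the following property. For every small enough $\Delta>0$, two positive instances agree on all source tables and on all arms of $\E(\x)$, and their sets of optimal arms are $\E(\x)$ and $\E(\x')$ respectively. On the first, $\Delta_{\x'}=\Delta$ and every consistent policy has
\[
\liminf_{T\to\infty}R_T/\ln T\ge c/\Delta .
\]
\end{enumerate}
\end{theorem}

Non-identifiability of $\mu_{\x'}$ alone would not give (ii). The two instances must also rank the arms differently, and no third arm may dominate the pair.

\begin{corollary}[Trichotomy]\label{cor:tri}
Fix $\G$, $\N$, the discrepancies and the experiments. Exclude the trivial case in which $\emptyset$ is the only POMIS. Exactly one of the following holds.
\begin{enumerate}
\item \emph{Zero regret.} All c-components of all territories are transportable. Then a policy has zero regret on every positive instance.
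\item \emph{Bounded regret.} Some such component is not transportable, but no POMIS is exposed at any POMIS. Then \textsc{freeUCB} has $\sup_TR_T<\infty$ on every positive instance. For some domains, no policy has zero regret on all positive instances.
\item \emph{Logarithmic regret.} Some POMIS is exposed at some POMIS. Then \textsc{freeUCB} has regret $O(\ln T)$, and on some positive instance every consistent policy has regret $\Omega(\ln T)$.
\end{enumerate}
\end{corollary}

For example, $X\to Y\leftarrow B$ with $\N=\Delta^1=\{B\}$ and an observational source is in the second class. Its only POMIS is $\{X\}$, the component $\{Y\}$ is transportable, and $\{B\}$ is free but not transportable.

In the opening example \eqref{eq:ex}, the POMISs are $\{X\}$, $\{A\}$ and $\emptyset$, with territories $\{Y\}$, $\{B,X,Y\}$ and $\V$. The components $\{Y\}$ and $\{X,Y\}$ are transportable, while $\{B\}$ and $\{A,B\}$ are free at $\{X\}$. So nothing is exposed at $\{X\}$. To benefit from this, the agent must break the hedge $\{A,B\}$ for $\{B\}$ by a non-minimal intervention.

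\begin{corollary}[The cost of minimality]\label{cor:min}
Example \eqref{eq:ex} has a positive instance on which \textsc{freeUCB} has bounded regret, while every consistent policy confined to minimal intervention sets has regret $\Omega(\ln T)$.
\end{corollary}

This covers \textsc{trUCB}, even if it is given sharp offline bounds. Finally, although there can be exponentially many POMISs, few of them need to be examined.

\begin{proposition}\label{prop:decide}
The class in Corollary~\ref{cor:tri}, and whether any POMIS is exposed at a given one, can be decided from the territories $\T(\Sb)$ with $|\Sb|\le1+\log_2(m+1)$. This takes time $|\V|^{O(\log(m+2))}$, which is polynomial for a fixed number of experiments.
\end{proposition}

\section{Conclusion}

Peeling decides when positive source data always constrain a reward, and exposure decides when those data always permit bounded regret. The second criterion also shows a limit of minimality: minimal interventions contain an optimal action, but redundant ones may be needed to verify it at bounded cost.

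\begin{thebibliography}{99}\small
\bibitem{AEK22} S. Akbari, J. Etesami, N. Kiyavash. Experimental design for causal effect identification. arXiv:2205.02232.
\bibitem{ACF02} P. Auer, N. Cesa-Bianchi, P. Fischer. Finite-time analysis of the multiarmed bandit problem. \emph{Machine Learning}, 2002.
\bibitem{B26} A. Bellot. A graphical criterion for linear causal bounds. arXiv:2611.33950.
\bibitem{BMC23} A. Bellot, A. Malek, S. Chiappa. Transportability for bandits with data from different environments. \emph{NeurIPS}, 2023.
\bibitem{CMP17} R. Combes, S. Magureanu, A. Proutiere. Minimal exploration in structured stochastic bandits. \emph{NeurIPS}, 2017.
\bibitem{GL97} T. Graves, T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. \emph{SIAM J. Control Optim.}, 1997.
\bibitem{JBB24} K. Jalaldoust, A. Bellot, E. Bareinboim. Partial transportability for domain generalization. \emph{NeurIPS}, 2024.
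\bibitem{JZ20} K.-S. Jun, C. Zhang. Crush optimism with pessimism: structured bandits beyond asymptotic optimality. \emph{NeurIPS}, 2020.
\bibitem{KT06} C. Kang, J. Tian. Inequality constraints in causal models with hidden variables. \emph{UAI}, 2006.
\bibitem{K22} Y. Kivva, E. Mokhtarian, J. Etesami, N. Kiyavash. Revisiting the general identifiability problem. \emph{UAI}, 2022.
\bibitem{LR85} T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. \emph{Adv. Appl. Math.}, 1985.
\bibitem{LM14} T. Lattimore, R. Munos. Bounded regret for finite-armed structured bandits. \emph{NeurIPS}, 2014.
\bibitem{LS20} T. Lattimore, C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{LB18} S. Lee, E. Bareinboim. Structural causal bandits: where to intervene? \emph{NeurIPS}, 2018.
\bibitem{LB19} S. Lee, E. Bareinboim. Structural causal bandits with non-manipulable variables. \emph{AAAI}, 2019.
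\bibitem{LCB20} S. Lee, J. Correa, E. Bareinboim. General transportability: synthesizing observations and experiments from heterogeneous domains. \emph{AAAI}, 2020.
\bibitem{M90} C. Manski. Nonparametric bounds on treatment effects. \emph{Amer. Econ. Rev.}, 1990.
\bibitem{PL25} M. W. Park, S. Lee. On transportability for structural causal bandits. arXiv:2511.17953.
\bibitem{PL26} M. W. Park, S. Lee. Generalizing causal decision-making: Markov equivalence, transportability and counterfactuals. arXiv:2611.14066.
\bibitem{SP06} I. Shpitser, J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. \emph{AAAI}, 2006.
\bibitem{TP02} J. Tian, J. Pearl. On the identification of causal effects. UCLA Technical Report R-290-L, Lemmas 3 and 4.
\bibitem{W23} L. Wei, M. Q. Elahi, M. Ghasemi, M. Kocaoglu. Approximate allocation matching for structural causal bandits with unobserved confounders. \emph{NeurIPS}, 2023.
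\bibitem{ZB17} J. Zhang, E. Bareinboim. Transfer learning in multi-armed bandits: a causal approach. \emph{IJCAI}, 2017.
\bibitem{ZTB22} J. Zhang, J. Tian, E. Bareinboim. Partial counterfactual identification from observational and experimental data. \emph{ICML}, 2022.
\end{thebibliography}

\appendix

\section{Related Works}

\paragraph{Transportability.} Point transportability from arbitrary experiments is characterized in \cite{LCB20}, and \cite{K22} shows why completeness proofs of this kind must attend to positivity. Our counterexamples build on the parity models of \cite{SP06}, and use one layer per experiment as those works do. They must additionally handle experiments run at a single value $\x$ and control which arms are optimal.

\paragraph{Partial identification.} The inequalities behind $L[\C]$ come from the natural bounds \cite{M90} and their c-factor forms \cite{KT06,PL25}. Sharp bounds can be computed by optimizing over canonical models \cite{ZTB22,JBB24}, and \cite{B26} studies when that program is linear. We know of no earlier graphical condition that is necessary and sufficient for nontrivial bounds from heterogeneous experiments.

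\paragraph{Structural causal bandits.} Clipping an index by causal bounds is due to \cite{ZB17}. The report \cite{PL26} revises \cite{PL25} with a Bernstein index; Corollary~\ref{cor:min} holds whatever index is used on the POMIS arms. Sharing online information between arms appears in \cite{LB19}, through identification formulas, and in \cite{BMC23,W23}, through parameterized models.

\paragraph{Structured bandits.} The general theory expresses optimal regret through an optimization over alternative instances \cite{GL97,CMP17}. It is known that regret can be bounded when the optimal arm is informative enough \cite{LM14,JZ20}, and the proof of Theorem~\ref{thm:regret} combines this idea with the analysis of \cite{ACF02}. That theory does not say which causal diagrams admit alternatives invisible to the optimal arms. Theorem~\ref{thm:complete} answers this question.

\section{Territories and Causal Bounds}

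\begin{proof}[Proof of Lemma~\ref{lem:terr}]
(i) The set $\T\subseteq\D(\W)$ contains $Y$ and its own non-manipulable parents, so $\X\subseteq\M$. Each vertex of $\T$ has a directed path to $Y$ in $\D(\W)$, and this path stays in $\T$. A directed path entering $\T$ passes through $\X$. Thus $\D(\X)=\T$. A subset of $\T$ that is closed under the three operations relative to $\T$ is also closed relative to $\D(\W)$, so $\T(\X)=\T$.

(ii) This follows from $\D(\W')\subseteq\D(\W)$.

(iii) No vertex of $\D(\W)\setminus\T$ has a parent or a bidirected neighbour in $\T$. Under $do(a)$, the value of $\X\subseteq\W\cup(\D(\W)\setminus\T)$ is therefore independent of the exogenous inputs of $\T$. Hence $\mu_a=\sum_\x P^*_a(\x)\mu_\x$.
\end{proof}

\paragraph{Parity noise.} Given a connected set $\C$, put independent fair bits on the edges of a bidirected spanning tree, and let $\epsilon_V$ be the XOR of the bits at $V$. The map from edge bits to $(\epsilon_V)_{V\in\C}$ is injective, as one sees by removing leaves. So this vector is uniform on the $2^{|\C|-1}$ vectors of even parity. In particular, \emph{every proper subvector is uniform}.

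\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
(i) Put $q_\D=\sum_{\mathbf d\setminus y}Q^*[\D]$, which equals $P^*_\x(y)$ for the initial set. Since $Q^*[\D]=Q^*[\B]\,Q^*[\D\setminus\B]$, and $L_\D\le Q^*[\B]$ does not depend on $\mathbf d\setminus\mathbf b$,
\[
q_\D\ge\sum_{\mathbf b\setminus y}L_\D\sum_{(\mathbf d\setminus\mathbf b)\setminus y}Q^*[\D\setminus\B].
\]
The inner sum is $1$ if $Y\in\B$. Otherwise it is $q_{\D'}$, because $\D'$ is ancestral in $\G[\D\setminus\B]$. Induction gives $q_\D\ge\lambda_\D$, and the other inequalities follow because probabilities sum to one. The argument uses only $0\le L[\C]\le Q^*[\C]$, so it also justifies $u_{\x'|\x}$. If every component is transportable, then $\B=\D$ and $L[\C]=Q^*[\C]$, which gives equality.

(ii) Every $L_\D$ is positive, so $\lambda_\x(y)>0$ for all $y$.

(iii) Let $\D$ be the set at which peeling fails, and fix $s\in[0,1]$. Choose a child $\nx(V)\in\D$ for each $V\in\D\setminus\{Y\}$. Iterating $\nx$ always leads to $Y$. Put independent parity noise on each c-component of $\D$, and XOR a private Bernoulli$(s)$ bit into $\epsilon_Y$. In the target, set
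\[
V=\epsilon_V\oplus\bigoplus_{W:\ \nx(W)=V}W\qquad(V\in\D),
\]
and let all other variables be independent fair bits. In source $\pi^i$, also XOR a fresh fair bit into $\epsilon_V$ for every $V\in\D\cap\Delta^i$.

As $\X\cap\D=\emptyset$, under $do(\x)$ the target has $Y=\bigoplus_{V\in\D}\epsilon_V$, which is Bernoulli$(s)$. In any source experiment, each c-component of $\D$ has a vertex that is intervened on or receives a fresh bit. The noise of the non-intervened variables is therefore uniform. Their values are a triangular bijection of this noise, so every source table is uniform.
\end{proof}

\section{Regret Upper Bound}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Attach to each $\x\in\I$ an i.i.d.\ sequence from $\nu_\x$, revealed as $\x$ is selected. Its rewards have mean $\mu_\x$. Let $G_t$ be the event that, for all $\x\in\I$ and all sample sizes $1\le n<t$,
\[
\text{(a) } |\hat\mu_\x-\mu_\x|\le\sqrt{2\ln t/n},\qquad
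\text{(b) } \|\hat\nu_\x-\nu_\x\|_\infty\le\sqrt{\ln(2\Lambda t^4)/(2n)}.
\]
By Hoeffding's inequality, one side of (a) fails for a given arm with probability at most $t^{-3}$, and (b) fails with total probability at most $t^{-3}$. Thus $P(G_t^c)\le3|\I|t^{-3}$, and $G_1$ always holds.

\emph{Step 1: the estimated bounds.} Suppose that (b) holds and $\varepsilon=\varepsilon_\x<1$. On each cell, $\nu_\x/\hat\nu_\x\in[1-\varepsilon,(1-\varepsilon)^{-1}]$. By induction on the expression, $\Phi(\nu_\x)$ and $\Phi(\hat\nu_\x)$ differ by a factor of at most $(1-\varepsilon)^{-\kappa}$. So $(1-\varepsilon)^\kappa\Phi(\hat\nu_\x)$ lies between $(1-\varepsilon)^{2\kappa}\Phi(\nu_\x)$ and $\Phi(\nu_\x)\le1$. Consequently
\begin{equation}\label{eq:sand}
\mu_{\x'}\le u_{\x'|\x}\le\hat u_{\x'|\x}\le u_{\x'|\x}+2\kappa\varepsilon_\x .
\end{equation}

\emph{Step 2: a logarithmic bound.} Fix an optimal $\x^\star\in\I$ and a suboptimal $\x'\in\I$. Suppose that in round $t$ we have (b), the lower side of (a) for $\x^\star$, and the upper side of (a) for $\x'$. The index of $\x^\star$ is then at least $\mu^\star$. So $\x'$ can be selected only if
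\begin{equation}\label{eq:sel}
n_{\x'}\le8\ln t/\Delta_{\x'}^2,\qquad u_{\x'}\ge\mu^\star,\qquad \hat u_{\x'|\x}\ge\mu^\star\ \text{ for all }\x\in\I .
\end{equation}
Since $3\sum_{t\ge2}t^{-3}<1$, the number $N_T(\x')$ of selections satisfies
\begin{equation}\label{eq:log}
\mathbb EN_T(\x')\le\mathbf 1\{u_{\x'}\ge\mu^\star\}\,8\ln T/\Delta_{\x'}^2+2 .
\end{equation}

\emph{Step 3: late rounds.} Suppose $\tau=\tau_{\x'}<\infty$. Write $\rho=\rho_{\x'}\le1$ and $\tau=(60g)^2$. As $\ln(2\Lambda)\ge2$, we have $g\ge2|\I|/\delta^2$. Let $\sigma$ be the last $t$ at which $G_t$ fails, or $0$ if there is none, and let $t>\max\{\tau,2\sigma\}$.

By \eqref{eq:sel}, at most $|\I|(8\ln t/\delta^2+1)$ of the rounds $\sigma+1,\dots,t-1$ select a suboptimal arm. Also $t/2\ge30g\sqrt t\ge30g\ln t$. The number of these rounds that select an optimal arm is thus at least
\[
\frac t2-1-|\I|\Big(\frac{8\ln t}{\delta^2}+1\Big)\ge25g\ln t\ge|\I|\,\frac{8\kappa^2\ln(2\Lambda t^4)}{(p\rho)^2}.
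\]
Hence some $\x\in\I^\star$ has $w_\x\le p\rho/(4\kappa)$. Its empirical cell probabilities are at least $3p/4$, so $\varepsilon_\x\le\rho/(3\kappa)$. By \eqref{eq:sand}, $\hat u_{\x'|\x}<\mu^\star$, and $\x'$ is not selected.

The expected number of selections of $\x'$ after time $\tau$ is therefore at most
\[
\mathbb E\big[2\sigma\mathbf 1\{2\sigma>\tau\}\big]\le6|\I|\sum_{s>\tau/2}s^{-2}\le24|\I|/\tau\le1 .
\]
Apply \eqref{eq:log} at horizon $\min\{T,\lfloor\tau\rfloor\}$, multiply by $\Delta_{\x'}$, and sum over $\x'$.
\end{proof}

\section{Regret Lower Bounds}

Fix POMISs $\X,\X'$, not both empty, with territories $\T,\T'$. Let $\C$ be a non-transportable c-component of $\T'$. A set $\W\subseteq\M\setminus(\T\cup\X)$ \emph{misses} $\C$ if $\C$ meets $\X\cup\W$, or $\Pa(\C)$ meets $\X$, or $\C$ has a hedge disjoint from $\X\cup\W$.

A \emph{view} is either a source experiment, or the family of target arms $\{(\x,\mathbf w):\mathbf w\in\Omega_\W\}$ for a set $\W$ that misses $\C$.

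\begin{proposition}\label{prop:pair}
There are finite domains with binary $Y$, distinct arms $\x\in\Omega_\X$ and $\x'\in\Omega_{\X'}$, and two positive instances indexed by a bit $b$ that enters only one variable's mechanism, such that:
\begin{enumerate}
\item[(i)] the instances have the same distributions in every view;
\item[(ii)] $\mu_{\x'}<\mu_\x$ for $b=0$, and $\mu_{\x'}>\mu_\x$ for $b=1$;
\item[(iii)] in both instances, $\mu_a<\mu_\x$ for all $a\notin\E(\x)\cup\E(\x')$.
\end{enumerate}
\end{proposition}

Each variable other than $Y$ will be a tuple of coordinates, all of which are set by an intervention. The mechanism of $Y$ computes its coordinates internally and outputs one bit, and no mechanism reads $Y$. We first hide a bit from one view, then build a test that recognizes $\E(\x)$, and then combine the two.

\subsection{Hiding a Bit from One View}

Fix $V^\circ\in\C$. A \emph{block} is a system of binary coordinates with its own exogenous variables, whose mechanisms respect $\G$ and the sets $\Delta^i$ and read no coordinate outside the block. It has a \emph{signal} bit $c_V$ at each $V\in\C$, which no other vertex reads, and a parameter $\beta\in\{0,1\}$, which only $V^\circ$ reads. The arm $\x$ sets the block coordinates of $\X$ to $0$, and $\x'$ sets those of $\X'$ to $1$. Put
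\[
e(\beta)=\mathbb E^*_{\x'}(-1)^{\bigoplus_{V\in\C}c_V}.
\]

\begin{lemma}\label{lem:block}
For each view there is a block whose observational law is positive in every environment, whose distributions in that view do not depend on $\beta$, and for which $e(0)\ne e(1)$.
\end{lemma}

\begin{proof}
Let $\xi$ be a Bernoulli$(1/4)$ bit private to $V^\circ$.

\emph{Case 1.} Suppose that some $V_0\in\C$ is intervened on in the view, or lies in $\Delta^i$ for a view from $\pi^i$, or has a parent $X_0\in\X$ for a target view. Let $(c_V)$ be parity noise on $\C$, with $\beta\oplus\xi$ added at $V^\circ$. Use the first of the three situations that applies.
\begin{itemize}
\item If $V_0$ is intervened on, change nothing.
\item If $V_0\in\Delta^i$, let $\pi^i$ replace $c_{V_0}$ by a fresh fair bit.
\item Otherwise give $X_0$ a fair coordinate, and let $V_0$ replace $c_{V_0}$ by a fresh fair bit whenever this coordinate is $0$.
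\end{itemize}
In the view, $c_{V_0}$ is overwritten and the other signal bits are uniform unless intervened on. So $\beta$ has no effect there. Positivity is due to $\xi$. Finally, $e(\beta)=(-1)^\beta/2$, except in the third situation with $X_0\notin\X'$, where $e(\beta)=(-1)^\beta/4$.

\emph{Case 2.} Otherwise $\C$ has a hedge $\F$ on which the view does not intervene. We use the same mechanisms in all environments. Choose a child $\nx(W)\in\F$ for each $W\in\F\setminus\C$, so that iterating $\nx$ leads into $\C$. Let $\epsilon^0$ and $\epsilon^1$ be independent parity noises on $\C$ and on $\F$.

Each vertex of $\F$ has an unobserved \emph{mode}. It is $1$ on $\F\setminus\C$, it is $\beta$ at $V^\circ$, and it is a private fair bit elsewhere in $\C$. Give each $V\in\F$ the coordinate
\[
c_V=\begin{cases}\epsilon^0_V&\text{in mode }0,\\ \epsilon^1_V\oplus\bigoplus_{W:\ \nx(W)=V}c_W&\text{in mode }1,\end{cases}
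\]
and finally add $\xi$ at $V^\circ$. Condition on the modes, let $\C_0$ be the vertices in mode $0$, and ignore $\xi$ for the moment. When $\F$ is not intervened on, $(c_V)_{V\in\F}$ is a triangular bijection of $(\epsilon^0_{\C_0},\epsilon^1_{\F\setminus\C_0})$.
\begin{itemize}
\item If $\C_0=\emptyset$, then $\bigoplus_\C c_V=\bigoplus_\F\epsilon^1_V$. So the vector is uniform subject to $\bigoplus_\C c_V=0$.
\item If $\C_0=\C$, it has the same law, because $\epsilon^1_{\F\setminus\C}$ is uniform and independent of $\epsilon^0$.
\item In all other cases both noise subvectors are proper, and the vector is uniform.
\end{itemize}
The modes on $\C$ all agree with probability $2^{1-|\C|}$ for either $\beta$. So the law does not depend on $\beta$, and adding $\xi$ makes it positive.

Now apply $do(\x')$. If $\C_0=\C$, the signal parity is $\xi$. If $\emptyset\ne\C_0\ne\C$, it contains the independent fair bit $\bigoplus_{\C_0}\epsilon^0_V$. If $\C_0=\emptyset$, it equals $\xi\oplus\bigoplus_{\F'}\epsilon^1_V$ up to a constant, where $\F'$ consists of $\C$ and the vertices whose $\nx$-path into $\C$ avoids $\X'$. By Lemma~\ref{lem:terr}(i), $\F'\subseteq\T'$. On the other hand $\F\not\subseteq\T'$, since $\C$ is a c-component of $\T'$. Hence $\F'$ is a nonempty proper subset of $\F$, and the parity is fair. It follows that $e(0)=2^{-|\C|}$ and $e(1)=0$.
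\end{proof}

\subsection{Recognizing an Action}

The following test adapts the idea of \cite{LB18} that an intervention inside a territory can be made to destroy the reward. Give each variable other than $Y$ a \emph{flag} in $\{0,1,2\}$ whose natural value is $0$. The arm $\x$ sets the flags of $\X$ to $1$, and $\x'$ sets those of $\X'$ to $2$.

Each vertex of $\T$ holds a private \emph{key}, and the endpoints of each bidirected edge within $\T$ hold a common key. Keys are independent and uniform on $\{1,\dots,q\}$. Each $V\in\T$ has a \emph{report} coordinate. It lists the keys held by $V$, the reports of its parents in $\T$, and, for each parent in $\X$, a bit saying whether that parent has the value prescribed by $\x$. The domain of a report is the set of all lists of this format. It does not depend on $\x$, so the remaining coordinates of $\x$ can be fixed arbitrarily once all domains are known.

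The report of $Y$ contains one copy of the entries of $V$ for every directed path from $V$ to $Y$ in $\T$. Let $\Gamma_\x=1$ if all copies of each key agree and all bits equal $1$, and let $\Gamma_\x=0$ otherwise.

\begin{lemma}\label{lem:test}
$P_a(\Gamma_\x=1)=1$ for $a\in\E(\x)$, and $P_a(\Gamma_\x=1)\le1/q$ for every other arm.
\end{lemma}

\begin{proof}
Let $a$ intervene on $\W$. If $\W\cap\T=\emptyset$, all copies are faithful. Because natural flags are $0$, all bits equal $1$ exactly when $a$ extends $\x$.

If $\W$ meets $\T$, then $\D=\An(Y)_{\G[\T\setminus\W]}$ is a proper subset of $\T$ that contains $Y$ and its own non-manipulable parents. By the minimality of $\T$, some $V\in\D$ has a child or a bidirected neighbour $V'\in\T\setminus\D$. Consider the private key of $V$ in the first case, and the common key of $V$ and $V'$ in the second. One copy reaches $Y$ within $\D$ and is uniform. Another travels through $V'$. Every directed path from $V'$ to $Y$ in $\T$ meets $\W$, so this copy is a constant. The two agree with probability $1/q$.
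\end{proof}

\subsection{Combining the Constructions}

\begin{proof}[Proof of Proposition~\ref{prop:pair}]
Take one block for each view, with parameters $\beta_1,\dots,\beta_J$ and functions $e_1,\dots,e_J$. If there are no views, take one unmodified block from Case~1. Let $V^\circ$ privately draw $(\beta_j)$ uniformly subject to $\bigoplus_j\beta_j=b$, as in additive secret sharing. Given the parameters, the blocks are independent. In view $j$ the law of block $j$ does not depend on $\beta_j$, and the other parameters are jointly uniform for either $b$. So the joint law of all blocks in any view does not depend on $b$.

Next we relay the signal to $Y$. Choose a child in $\T'$ for each vertex of $\T'\setminus\{Y\}$. Give each $V\in\T'$ a bit $r_V$, equal to the XOR of a private Bernoulli$(1/4)$ bit, the bits $r_W$ of the vertices that chose $V$, and, if $V\in\C$, all signal bits of $V$. Let $h_b=P^*_{\x'}(r_Y=1)$. Then
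\[
2(h_1-h_0)=2^{-|\T'|}\,2^{1-J}\prod_{j=1}^J\big(e_j(0)-e_j(1)\big)\ne0 .
\]
Relabel $b$ so that $h_0<h_1$, and put $h=(h_0+h_1)/2$.

Add the flags and the tests $\Gamma_\x$ and $\Gamma_{\x'}$, with separate keys and reports. Let each variable other than $Y$ replace its flag and each of its reports, independently with probability $\gamma>0$, by a uniform value. Finally, let $Y$ be Bernoulli with mean $(1+\Psi)/4$, where
\[
\Psi=h\,\Gamma_\x+r_Y\,\Gamma_{\x'}\in[0,2].
\]

The blocks have positive laws, and every added observed coordinate has full support given its inputs. So both instances are positive. The added coordinates are generated from the block coordinates, the intervention and independent noise by rules that do not involve $b$. This proves (i).

The numbers $h_b$ do not depend on $q$ or $\gamma$. With probability at least $1-3|\V|\gamma$ no replacement occurs. By Lemma~\ref{lem:test}, $\mathbb E^*_a\Psi$ is therefore within $2/q+6|\V|\gamma$ of $h$ on $\E(\x)$, of $h_b$ on $\E(\x')$, and of $0$ elsewhere. Choose $q$ and $\gamma$ so that this error is below $(h_1-h_0)/4$, which is at most $h/2$. Then (ii) and (iii) hold.
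\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
(i) For each c-component $\C$ of $\T(\X')$, one of the hulls used in $L[\C]$ equals $\C$. So $L[\C]=Q^*[\C]$ and $\lambda_{\x'|\x}(y)=P^*_{\x'}(y)$. On a positive instance, $p>0$ by \eqref{eq:mono}.

(ii) Let $\C$ witness the exposure. If $\X=\X'=\emptyset$, then $\T'=\An(Y)$, so $\C$ has no hedge at all and is free. Hence $\X$ and $\X'$ are not both empty.

Every $\W\subseteq\M\setminus(\T\cup\X)$ misses $\C$. Indeed, suppose that $\Pa^+(\C)$ avoids $\X$ and $\C$ avoids $\W$. Since $\C$ is not free, it has a hedge in $\C\cup\T\cup\N$, and this set is disjoint from $\X\cup\W$. Thus the instances of Proposition~\ref{prop:pair} agree on all of $\E(\x)$.

Let $V^\circ$ draw $b$ privately from Bernoulli$(s)$. This gives positive instances whose tables are affine in $s$, with constant source tables and constant tables on $\E(\x)$. The mean $\mu_{\x'}$ increases with some slope $\eta>0$ and crosses $\mu_\x$ at some $s_0\in(0,1)$. Arms outside the two classes stay below $\mu_\x$ by a fixed margin.

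For small $\Delta$, take $s_\pm=s_0\pm\Delta/\eta$. Under $s_-$, the optimal arms are $\E(\x)$ and every other gap is at least $\Delta=\Delta_{\x'}$. Under $s_+$, the optimal arms are $\E(\x')$ and the arms of $\E(\x)$ have gap $\Delta$. The nonzero table entries are bounded below uniformly in $s$. Since $\mathrm{KL}\le\chi^2$, every arm has divergence at most $K\Delta^2$ between the two instances, with $K$ independent of $\Delta$.

Let $N$ count the pulls outside $\E(\x)$. The divergence decomposition \cite[Lem.~15.1]{LS20} bounds the divergence between the laws $P_-$ and $P_+$ of the history by $K\Delta^2\,\mathbb E_-N$. The Bretagnolle--Huber inequality $P_-(A)+P_+(A^c)\ge\frac12e^{-\mathrm{KL}(P_-,P_+)}$ \cite[Thm.~14.2]{LS20}, applied to $A=\{N\ge T/2\}$, gives
\[
R_T^-+R_T^+\ge\frac{\Delta T}{4}\exp\big(-K\Delta^2\,\mathbb E_-N\big).
\]
Consistency forces $\mathbb E_-N\ge(1-o(1))\ln T/(K\Delta^2)$. As $R_T^-\ge\Delta\,\mathbb E_-N$, the claim holds with $c=1/K$.
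\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tri}]
In the first case the sources determine the means of all POMIS arms, and one of these arms is optimal by Lemma~\ref{lem:terr}. The other upper bounds follow from Theorems~\ref{thm:regret} and~\ref{thm:complete}(i), and the logarithmic lower bound is Theorem~\ref{thm:complete}(ii).

In the second case, apply Proposition~\ref{prop:pair} to a non-transportable component and any nonempty POMIS $\X$. The two instances have the same source tables and disjoint sets of optimal arms. So the first pull has positive expected regret on one of them.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:min}]
Apply Proposition~\ref{prop:pair} with $\X=\{X\}$, $\X'=\{A\}$ and $\C=\{B\}$. The set $\W=\emptyset$ misses $\C$ because of the hedge $\{A,B\}$. The minimal intervention sets are $\emptyset$, $\{A\}$ and $\{X\}$, so the only minimal arm in $\E(x)$ is $x$ itself, on which the instances agree. The change of measure in the proof of Theorem~\ref{thm:complete}(ii) therefore applies to policies confined to minimal arms. On the instance $s_-$, the only optimal POMIS arm is $x$, and nothing is exposed at $\{X\}$. By Theorems~\ref{thm:regret} and~\ref{thm:complete}(i), \textsc{freeUCB} has bounded regret there.
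\end{proof}

\section{Deciding the Criterion}

\begin{proof}[Proof of Proposition~\ref{prop:decide}]
Call $\C$ \emph{$(\mathbf A,\mathbf H)$-free} if $\Pa^+(\C)\cap\mathbf A=\emptyset$ and $\C\cup\mathbf H$ contains no hedge for $\C$. This can be tested in polynomial time. Each question reduces to asking whether some territory has a c-component that is neither transportable nor $(\mathbf A,\mathbf H)$-free.
\begin{itemize}
\item For transportability alone, take $\mathbf A=\mathbf H=\V$.
\item For exposure at $\X$, take $\mathbf A=\X$ and $\mathbf H=\T(\X)\cup\N$.
\item For exposure at some POMIS, let $\mathbf A$ be the union of all POMISs and $\mathbf H=\T(\emptyset)\cup\N$. By Lemma~\ref{lem:terr}, $\T(\emptyset)$ is the largest territory and $\mathbf A=\{V\in\M:V\in\partial\T(\{V\})\}$.
\end{itemize}
We will use the following consequence of the definition of a hedge.
\begin{quote}
$(*)$ If $\F$ is a hedge for $\C$, and $\C'\supseteq\C$ is connected with $\F\not\subseteq\C'$, then $\F\cup\C'$ is a hedge for $\C'$.
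\end{quote}

Let $\C$ be an offending c-component of a territory $\T'$ with border $\X'$. If $\Pa^+(\C)$ meets $\mathbf A$, put $\Sb_0=\emptyset$. Otherwise $\C$ has a hedge $\F\subseteq\C\cup\mathbf H$. It has a vertex outside $\T'$, whose directed path to $\C$ in $\F$ meets $\X'$. Let $\Sb_0$ consist of one vertex of $\F\cap\X'$. In both cases, using $(*)$ in the second, no connected superset of $\C$ that avoids $\Sb_0$ is $(\mathbf A,\mathbf H)$-free.

For $\Sb\subseteq\X'$, let $\C_\Sb$ be the c-component of $\T(\Sb\cup\Sb_0)$ containing $\C$. These sets shrink as $\Sb$ grows, none is $(\mathbf A,\mathbf H)$-free, and $\C_{\X'}=\C$. Choose an inclusion-minimal $\Sb$ for which $\C_\Sb$ is not transportable. It suffices to prove $2^{|\Sb|}-1\le m$.

Let $W\in\Sb$. Some experiment $(i,\Z)$ transports $\C_{\Sb\setminus\{W\}}$. It covers $\C_\Sb$ without transporting it, so $\C_\Sb$ has a hedge $\F_W$ avoiding $\Z$. By $(*)$, $\F_W\subseteq\C_{\Sb\setminus\{W\}}$. Moreover $W\in\F_W$. Otherwise $\F_W$ would avoid $\Sb\cup\Sb_0$ and lie in $\D(\Sb\cup\Sb_0)$. Being connected, it would then lie in $\T(\Sb\cup\Sb_0)$, contradicting the maximality of $\C_\Sb$.

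Now let $\Sb_1,\Sb_2$ be distinct proper subsets of $\Sb$, say with $W\in\Sb_1\setminus\Sb_2$. Suppose that one experiment $(i,\Z)$ transports both $\C_{\Sb_1}$ and $\C_{\Sb_2}$. Then $\F_W\subseteq\C_{\Sb\setminus\{W\}}\subseteq\C_{\Sb_2}$ avoids $\Z$, while $W\in\F_W\setminus\C_{\Sb_1}$. By $(*)$, $\C_{\Sb_1}$ has a hedge avoiding $\Z$, a contradiction. So the $2^{|\Sb|}-1$ proper subsets require distinct experiments.
\end{proof}

\section{Limitations}

\paragraph{Meaning of completeness.} As in identification theory, our criteria quantify over all positive distributions. When a criterion fails, a particular instance may still have informative bounds or bounded regret. We do not claim that \eqref{eq:rec} is sharp. The instances of Theorem~\ref{thm:complete}(ii) use large domains for the variables other than $Y$, and they match Theorem~\ref{thm:regret} in $T$ and $\Delta$ but not in the constant.

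\paragraph{Inputs and computation.} As in \cite{PL25}, the diagram and the source tables are known exactly. Evaluating the closed-form bounds can take time exponential in $|\V|$. The results are theoretical, and we report no simulations.

\end{document}
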